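# Approximation Limits of Task Offloading and Resource Allocation in Vehicular Edge Computing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Vehicular Edge Computing (VEC), a scheduler places tasks on Roadside Units (RSUs) and divides bandwidth and computing units among them. Gao and Easwaran gave a $\frac14$-approximation for this Deadline-constrained task Offloading and resource Allocation Problem (DOAP). We study how far the ratio can be raised. We show that it is NP-hard to exceed $2\sqrt2-2\approx0.828$ by any constant, even if each task reaches at most two RSUs. The best bound known to us was $129/145\approx0.890$, obtained from Unique Games. If RSUs also cap the number of services they host, the bound drops to $\rho\approx0.768$, the root of $2(1-\rho)=e^{-\rho}$. For a fixed number $d$ of resource types and explicitly listed allocations, the best randomized polynomial-time ratio is $1-\frac1e+d^{-1/2+o(1)}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The hard instances use large constant capacities and processing times that decrease in steps.

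## I. Introduction

VEC lets a vehicle run demanding real-time tasks on nearby RSUs. An offloaded task must be transmitted and processed within its deadline, so it can trade one resource for another. With more bandwidth it needs fewer computing units, and conversely. DOAP asks for the placement and allocation of maximum total utility.

Gao and Easwaran [1] formulate DOAP as a problem $\mathbf P$. Their algorithm $\mathtt{SARound}$ improves the ratio $\frac16$ of [2] to $\frac14$, and they note that it adapts to further resources such as memory. At a higher running time, known tools already give $1-\frac1e-\epsilon$ [3], [4]. In the other direction, the bounds we know of are inherited from the Generalized Assignment Problem (GAP), which has one resource and no allocation decision.

This paper shows that the allocation decision yields stronger lower bounds. The trade-off chosen for one heavy task can determine which light tasks still fit beside it, so a single RSU can encode a choice among arbitrarily many task sets. Our contributions are as follows.

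- For every $\epsilon>0$, approximating $\mathbf P$ within $2\sqrt2-2+\epsilon$ is NP-hard (Theorem 1).
- With a third resource that only counts services, approximating within $\rho+\epsilon$ is NP-hard, where $\rho\approx0.768$ (Theorem 2).
- With $d$ resources, no polynomial-time algorithm beats $1-\frac1e+O(\sqrt{\log d/d})$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3). The exponent is optimal: for fixed $d$ and $\eta>0$, a randomized polynomial-time algorithm achieves $1-\frac1e+c_\eta d^{-1/2-\eta}$, with $c_\eta>0$ (Theorem 4).

These are worst-case results, and the capacities in the hard instances are constants depending on $\epsilon$ or $d$. We also show that the ratio $\frac14$ is tight for $\mathtt{SARound}$ itself.

Section II reviews related work and Section III gives the model. Section IV proves the lower bounds, Section V presents the algorithm, and Section VI concludes.

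## II. Related Works

*Algorithms.* Patt-Shamir and Rawitz [4] give an approximation scheme for one RSU with a fixed number of resources. The configuration LP method of Fleischer *et al.* [3] turns such a scheme into a $(1-\frac1e-\epsilon)$-approximation. Feige and Vondrák [5] beat $1-\frac1e$ for GAP by a small constant. Our algorithm samples some decisions and adapts the others, as Barak *et al.* [6] do to gain order $1/\sqrt D$ on certain constraint satisfaction problems of degree $D$.

*Lower bounds.* Chakrabarty and Goel [7] prove that GAP is NP-hard to approximate beyond $10/11$. Viswanathan [8] improves this to $129/145$ by a reduction from Unique Games. Both use large items that block bins, an idea we adopt. In those reductions a bin is either blocked or open, whereas our heavy task selects one of many labels.

Our set system is a form of Feige's construction for maximum coverage [9], and Theorem 3 sparsifies it randomly in the manner of Trevisan [10]. The constant $2\sqrt2-2$ is known as the LP ratio for maximization facility location [11]. It arises there from the same balance between a fixed reward and a quadratic loss.

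## III. System Model and Problem Formulation

There are $M$ RSUs, each with a capacity vector in $\mathbb Z_{>0}^d$. We index tasks by $i$ and RSUs by $j$.

**Definition 1 (Service Instance).** A service instance $\ell$ consists of a task, an RSU, a demand vector within that RSU's capacity, and a utility $u(\ell)\ge0$.

Problem $\mathbf P_d$ is given an explicit list of service instances. It selects at most one per task, subject to the capacities, to maximize total utility. Let $\alpha_d$ be the supremum of the expected ratios achievable for $\mathbf P_d$ in randomized polynomial time.

In problem $\mathbf P$ of [1], the resources are $B$ resource blocks (RBs) and $C$ computing units (CUs). An allocation $(b,c)$ is allowed if
$$\theta/(b\mu)+d^p(c)\le\delta .$$
Here $\theta$ is the data size, $\mu$ the rate per RB, and $\delta$ the deadline. The processing time $d^p$ depends on the task's service type and the RSU's hardware. Listing the allowed allocations turns $\mathbf P$ into $\mathbf P_2$ [1]. We need a converse.

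**Lemma 1.** *Consider an instance of $\mathbf P_2$ with positive demands, in which each task has a single utility value. It is equivalent to an instance of $\mathbf P$ with $\theta=\mu=1$, $\delta=2$ and nonincreasing processing times.*

*Proof.* Give every task and RSU its own type. For a task and an RSU, let $b^*(c)$ be the least $b'$ among their listed demands $(b',c')$ with $c'\le c$, or $\infty$ if there is none. Set $d^p(c)=2-1/b^*(c)$, which is nonincreasing. Then $(b,c)$ meets the deadline exactly when it dominates a listed demand. Shrinking it to that demand preserves feasibility and utility. ∎

**Problem Complexity.** We reduce from Label Cover. An instance is a biregular bipartite graph with sides $[M]$ and $V$, and a map $\pi_{jv}:[q]\to\Sigma$ for each edge. A labeling gives each $j$ a label $t_j\in[q]$ and each $v$ a label in $\Sigma$. It satisfies edge $jv$ if the label of $v$ is $\pi_{jv}(t_j)$.

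The PCP theorem and parallel repetition [12] give the following (see [9, Section 2]). For each fixed $\sigma\in(0,\frac12)$, it is NP-hard to distinguish

- **YES:** some labeling satisfies every edge;
- **NO:** no labeling satisfies more than a $\sigma$ fraction of the edges.

Moreover, $q$, $|\Sigma|$ and the degrees are at most $\sigma^{-O(1)}$.

## IV. Lower Bounds for DOAP

### A. Requests from Label Cover

Fix $r\ge2$. A *request* is a tuple $(v,j_1,\dots,j_r,h)$, where $v\in V$, the $j_s$ are neighbors of $v$ (repetition allowed), and $h:\Sigma\to[r]$. Let $A(j,t)$ be the set of requests for which some $s$ has $j_s=j$ and $h(\pi_{jv}(t))=s$.

If the left and right degrees are $\Delta$ and $\Delta'$, there are $KM$ requests, where $K=\Delta(\Delta')^{r-1}r^{|\Sigma|}\ge r$ is a constant.

**Lemma 2.** *In the YES case, there are labels $t_j$ such that the sets $A(j,t_j)$ partition the requests into parts of size $K$.*

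*In the NO case, take any $Y\subseteq[M]$ of size $pM$ and any labels $t_j$ for $j\in Y$. Let $Q=\bigcup_{j\in Y}A(j,t_j)$. Then:*

*(a) $Q$ contains at most a $1-(1-p/r)^r+r^2\sigma$ fraction of the requests.*

*(b) If $r=2$, at least a $p^2/4-\sigma$ fraction of the requests have $j_1,j_2\in Y$ and lie outside $Q$.*

*Proof.* In a uniform request, $v$ and $h$ are uniform, and the $j_s$ are independent uniform neighbors of $v$.

In the YES case, let $o$ be the label of $v$ in a satisfying labeling. The request lies in $A(j,t_j)$ exactly when $j=j_{h(o)}$, and this vertex is uniform on $[M]$.

In the NO case, extend the labels arbitrarily to $[M]$. Any two of the projections $\pi_{j_sv}(t_{j_s})$ agree with probability at most $\sigma$. Otherwise, labeling each $v$ by the projection of a random neighbor would violate the NO condition.

When all $r$ projections differ, the events $h(\pi_{j_sv}(t_{j_s}))=s$ are independent and have probability $1/r$. Let $p_v$ be the fraction of neighbors of $v$ in $Y$, so that $\mathbb E p_v=p$. The probability of missing $Q$ is at least $\mathbb E(1-p_v/r)^r-r^2\sigma$. For $r=2$, the probability in (b) is at least $\mathbb E p_v^2/4-\sigma$. Jensen's inequality gives both claims. ∎

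### B. Bandwidth and Computation

**Theorem 1.** *For every $\epsilon>0$, it is NP-hard to approximate $\mathbf P$ within $2\sqrt2-2+\epsilon$. This holds even if each task reaches at most two RSUs, there are only two task utilities, and all RSUs have capacities $B=C$ equal to a constant depending on $\epsilon$.*

*Proof.* Take $r=2$ and a rational $a>0$. Create one RSU for each $j\in[M]$, and set
$$B=C=(K+1)^{q+1},\qquad \mathbf e_t=\big((K+1)^t,\ (K+1)^{q+1-t}\big)\quad(t\in[q]).$$
There are two kinds of tasks.

- Each request is a task of utility $1$. It may run on RSU $j$ with demand $\mathbf e_t$ whenever it lies in $A(j,t)$.
- Each RSU has an *anchor* task of utility $aK$, which reaches only that RSU. It may run with demand $(B,C)-K\mathbf e_t$ for any $t\in[q]$.

By Lemma 1, this defines an instance of $\mathbf P$.

An anchor running with label $t$ leaves exactly $K\mathbf e_t$. This suffices for $K$ requests of demand $\mathbf e_t$. A demand $\mathbf e_{t'}$ needs too many RBs if $t'>t$, and too many CUs if $t'<t$. Hence the RSU can serve only requests in $A(j,t)$.

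In the YES case, Lemma 2 lets us serve every task, for utility $(1+a)KM$.

In the NO case, consider any solution. Let $Y$ be the set of RSUs serving their anchors, with the corresponding labels, and let $|Y|=pM$. The requests in Lemma 2(b) are unserved. The utility divided by $KM$ is therefore at most
$$ap+1-p^2/4+\sigma\le1+a^2+\sigma .$$
As $\sigma\to0$ and $a\to\sqrt2-1$, the ratio $(1+a^2+\sigma)/(1+a)$ tends to $2\sqrt2-2$. ∎

The theorem also covers the energy-saving utility of [1], which is a task-dependent constant minus the offloading energy. It suffices to make the offloading power small.

### C. A Third Resource

In the instance above, an RSU that rejects its anchor can serve many more than $K$ requests. A cap on the number of services prevents this and makes large $r$ useful.

**Theorem 2.** *Let $\rho\approx0.768$ solve $2(1-\rho)=e^{-\rho}$. For every $\epsilon>0$, it is NP-hard to approximate $\mathbf P_3$ within $\rho+\epsilon$. This holds even if every service uses exactly one unit of the third resource and all capacities are constants depending on $\epsilon$.*

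*Proof.* Use the same construction with large $r$ and $\sigma=r^{-3}$, and give the third resource capacity $K+1$. The YES utility is still $(1+a)KM$.

In the NO case, the RSUs in $Y$ serve only requests in $Q$, and every other RSU serves at most $K+1$ requests. We have $K\ge r$ and $(1-p/r)^r\ge e^{-p}-1/r$. By Lemma 2(a), the utility divided by $KM$ is at most
$$ap+(1-e^{-p})+(1-p)+3/r .$$
For $a=2\rho-1$, the first three terms form a concave function of $p$ with derivative $e^{-p}-2(1-\rho)$. Its maximum is attained at $p=\rho$ and equals $2\rho^2$. Since $1+a=2\rho$, the ratio tends to $\rho$ as $r\to\infty$ and the rational $a$ tends to $2\rho-1$. ∎

### D. Many Resources

With more resources, the requests can block one another, and no anchors are needed.

**Theorem 3.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, we have $\alpha_d\le1-\frac1e+O(\sqrt{\log d/d})$ for $d\ge2$. This holds even for unit utilities and capacities depending only on $d$.*

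*Proof.* We may assume $d$ is large. Take $r=d$ and $\sigma=d^{-3}$, so that $q\le d^{O(1)}$. Sample $dM$ independent uniform requests, and make each sample a task of utility $1$. Let $A'(j,t)$ consist of the first $d$ tasks lying in $A(j,t)$, or all of them if there are fewer.

Every capacity is $d^{q+1}$. The $s$-th task of $A'(j,t)$ receives a service instance on RSU $j$ with label $t$. It demands $d^{q+1}-(d-1)d^t$ units of resource $s$ and $d^t$ units of every other resource.

All instances with one label fit together. Two instances with labels $t<t'$ do not: the first leaves only $(d-1)d^t<d^{t'}$ units of some resource, and the second needs at least $d^{t'}$ units of each. So an RSU can serve exactly the subsets of the sets $A'(j,t)$.

In the YES case, the number of tasks in $A(j,t_j)$ is binomial with mean $d$. Its expected excess over $d$ is at most $\sqrt d$. By Markov's inequality, the optimum is at least $(1-10/\sqrt d)\,dM$ with probability at least $0.9$.

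In the NO case, a fixed labeling covers each sample with probability at most $1-\frac1e+\frac2d$, by Lemma 2(a). By Hoeffding's inequality, the covered fraction exceeds this by $\sqrt{\ln(10q)/d}$ with probability at most $(10q)^{-2M}$. A union bound over the $q^M$ labelings bounds the optimum with probability at least $0.99$.

An algorithm with a better ratio than claimed, repeated a constant number of times, would distinguish the two cases. ∎

**Discussion.** The preceding bounds apply to all polynomial-time algorithms. For $\mathtt{SARound}$, a small example suffices. That algorithm visits the RSUs in order. On each, it rounds down an optimal basic LP solution and keeps the better of the result and the best single instance.

Take two RSUs with $B=C=3z$, where $z\ge2$, and the following tasks.

| Tasks | Demand | Utility | RSUs reached |
|---|---|---|---|
| 1 | $(z,z)$ | $2z+2$ | both |
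| 2 | $(z+2,z-1)$ | $2z+1$ | first |
| 3 | $(z-1,z+2)$ | $2z+1$ | first |
| 4, 5, 6 | $(z,z)$ | $2z-1$ | first |

On the first RSU, take task 1 fully and tasks 2 and 3 to extent $2z/(2z+1)$. Dual prices of $1$ per RB, $1$ per CU and $2$ on task 1 show that this is the unique LP optimum. So $\mathtt{SARound}$ serves only task 1 and earns $2z+2$. Serving tasks 1, 4, 5 and 6 earns $8z-1$. The ratio tends to $\frac14$.

## V. Two-Pass Rounding Algorithm

This section shows that the exponent in Theorem 3 cannot be improved.

### A. LP Formulation

A *configuration* $S$ is a feasible, possibly empty, set of service instances on one RSU $j(S)$. Write $|S|$ for its utility. The configuration LP maximizes $\sum_Sy_S|S|$ over $y\ge0$. Each RSU's configurations have total weight $1$, and those containing a given task have total weight at most $1$.

Separation for the dual is a single-RSU problem, which has an approximation scheme for fixed $d$ [4]. The ellipsoid argument of [3] therefore finds, in polynomial time, a solution $y$ of polynomial support and value $L\ge(1-\epsilon)\mathrm{OPT}$.

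We view $S$ as the set of points $(i,\theta)$ such that $S$ serves task $i$ with utility at least $\theta>0$. This set has Lebesgue measure $|S|$. If each RSU picks a configuration and each task keeps its best instance, the utility is the measure of the union. Define
$$x_j=\sum_{S:\,j(S)=j}y_S\mathbf 1_S,\qquad x=\sum_jx_j\le1,\qquad m_j=\int x_j .$$
Then $L=\int x=\sum_jm_j$. We discard RSUs with $m_j=0$ and integrate over the support of $x$. Let $w_i$ be the largest $\theta$ with $x(i,\theta)\ge0.9$, or $0$ if there is none.

### B. The Algorithm

Fix integers $n\ge6$ and $k\ge20d$, with $k$ sufficiently large in terms of $n$. An instance $\ell$ of task $i$ on RSU $j$ is *minor* if $u(\ell)\ge w_i>0$ and $m_j\ge kw_i$.

> **Algorithm 1: $\mathtt{TwoPass}$**
>
> 1. Compute $y$.
> 2. Keep only the minor instances, with weight $w_i$ for task $i$. Find an optimal vertex of the ordinary LP relaxation of $\mathbf P_d$ and round it down. Call the result $\mathcal S_1$.
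> 3. Let every RSU independently sample a configuration from $y$. Call the result $\mathcal S_2$.
> 4. Let each RSU independently *commit*, with probability $\frac14$, to a configuration sampled from $y$. Let $U$ be the set of points left uncovered.
> 5. For the other RSUs, find distributions $y'$ on their supports that maximize $\int_U(1-e^{-x'})$ to within $\epsilon L$, where $x'=\sum y'_S\mathbf 1_S$. Sample independently from $y'$. Together with line 4, this gives $\mathcal S_3$.
> 6. Return the best of $\mathcal S_1,\mathcal S_2,\mathcal S_3$.

**Time Complexity.** All integrands are constant on polynomially many intervals, so line 5 is a concave program of polynomial size. The algorithm runs in polynomial time for fixed $d$ and $\epsilon$.

**Theorem 4.** *For every $\eta>0$ there is $c_\eta>0$ such that, for every fixed $d$, $\mathtt{TwoPass}$ with suitable parameters has expected ratio at least $1-\frac1e+c_\eta d^{-1/2-\eta}$ for $\mathbf P_d$.*

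Together with Theorem 3, this gives $\alpha_d=1-\frac1e+d^{-1/2+o(1)}$ unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

For the proof, define the gain
$$\Gamma=\max\{\mathbb E\,u(\mathcal S_2),\ \mathbb E\,u(\mathcal S_3)+\epsilon L\}-(1-\tfrac1e)L .$$
We first derive structure from a small gain, and then use that structure to exhibit a good choice in line 5. The symbols $\lesssim$, $\gtrsim$ and $O(\cdot)$ hide constants depending only on $n$.

### C. Consequences of a Small Gain

**Lemma 3.** *Let $\beta=\sum_jx_j^2$. Then $\int\beta\lesssim\Gamma$ and $\int_{\{x<0.9\}}x\lesssim\Gamma$.*

*Proof.* The solution $\mathcal S_2$ misses a point with probability $\prod_j(1-x_j)\le e^{-x-\beta/2}\le e^{-x}-\beta/9$. Hence
$$\Gamma\ge\int\big[1-e^{-x}-(1-\tfrac1e)x\big]+\tfrac19\int\beta .$$
The bracket is nonnegative for $x\le1$, and is $\gtrsim x$ for $x<0.9$. ∎

We generate line 4 as follows. Put each RSU in a set $H$ with probability $\frac12$. For $j\in H$, sample a configuration $T_j$ from $y$ and a uniform sign $\xi_j$. RSU $j$ commits to $T_j$ if $\xi_j=-1$. For $j=j(S)$, define
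$$\phi_S=\mathbf 1_S-x_j,\qquad\psi_S=e^{x_j}\phi_S,\qquad g_S=\mathbf 1_S+x_j,\qquad W_S=\int g_S=|S|+m_j .$$
Also define
$$P=\prod_{j\text{ committed}}(1-\psi_{T_j}),\qquad\langle f,g\rangle=\int fg\,e^{-x}.$$

Both $\phi_S$ and $\psi_S$ lie between $\mathbf 1_S-3x_j$ and $\mathbf 1_S$, and they have mean zero when $S$ is sampled from RSU $j$. It follows that $\mathbb EP=1$ and $0\le P\le e^e<16$.

For real numbers $s_S$, put $\delta_s=\sum_Sy_Ss_S\phi_S$. Since $|\phi_S|\le g_S$ and $\sum_Sy_Sg_S\le2$, Cauchy–Schwarz gives
$$\int\delta_s^2\le2\sum_Sy_SW_Ss_S^2.\tag{1}$$

**Lemma 4.** *Let $s_S\in[-\frac12,\frac12]$ be random variables that vanish when $j(S)\in H$. Then*
$$\Gamma\ge\mathbb E\langle\delta_s,P\rangle-16\,\mathbb E\!\int\delta_s^2 .$$

*Proof.* Let $\bar s_j$ be the $y$-average of $s_S$ on RSU $j$. Then $y'_S=y_S(1+s_S-\bar s_{j(S)})$ is feasible in line 5, and $x'=\delta_s+\sum_{j\text{ uncommitted}}x_j$.

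For a committed RSU, $1-\mathbf 1_{T_j}\le e^{-x_j}(1-\psi_{T_j})$. Since $|\delta_s|\le1$,
$$\mathbf 1_Ue^{-x'}\le e^{-x}Pe^{-\delta_s}\le e^{-x}P(1-\delta_s+\delta_s^2).$$
Sampling from $y'$ covers expected measure at least $\int(1-\mathbf 1_Ue^{-x'})$ in total, and line 5 maximizes this quantity to within $\epsilon L$. Take expectations and use $\int(1-e^{-x})\ge(1-\frac1e)L$. ∎

**Lemma 5.** *We have*
$$\sum_{S:\,|S|>4m_{j(S)}}y_S|S|\lesssim\Gamma,\qquad Z:=\sum_{S,T:\,W_T\le2W_S}\frac{y_Sy_T}{W_S}\Big(\int g_Sg_T\Big)^2\lesssim\Gamma .$$

*Proof.* Let $X_S=\langle\phi_S,P\rangle$, so that $|X_S|\le16W_S$. Take $s_S=X_S/(64W_S)$ for $j(S)\notin H$. Lemma 4 and (1) give
$$\Gamma\ge\frac1{128}\,\mathbb E\sum_{S:\,j(S)\notin H}\frac{y_SX_S^2}{W_S}.$$

Condition on $j(S)\notin H$. The mean of $X_S$ is $\langle\phi_S,1\rangle$. If another RSU commits to $T$, the conditional mean changes by $-\langle\phi_S,\psi_T\rangle$. If that RSU does not commit, the mean is unchanged. The RSUs are independent, so Bessel's inequality yields
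$$\Gamma\gtrsim\sum_S\frac{y_S}{W_S}\Big(\langle\phi_S,1\rangle^2+\sum_{T:\,j(T)\ne j(S)}y_T\langle\phi_S,\psi_T\rangle^2\Big).\tag{2}$$
If $|S|>4m_j$, then $\langle\phi_S,1\rangle\ge|S|/e-m_j\ge|S|/10$ and $W_S\le2|S|$. This proves the first claim.

Now let $j=j(S)$ and $j'=j(T)$ be distinct. We have $\langle\phi_S,\psi_T\rangle\ge|S\cap T|/e-3\int_Sx_{j'}-\int_Tx_j$, and therefore
$$\int g_Sg_T\lesssim|\langle\phi_S,\psi_T\rangle|+\int g_Sx_{j'}+\int g_Tx_j .$$
The first term contributes $O(\Gamma)$ to $Z$ by (2). The squares of the other two are at most $W_S\int g_Sx_{j'}^2$ and $2W_S\int g_Tx_j^2$, so they contribute $O(\int\beta)$.

For pairs with $j=j'$, the bound $\int g_Sg_T\le2W_S$ gives a contribution of at most $8\int\beta$. Lemma 3 completes the proof. ∎

For a task with $w_i>0$, let $\mathcal G_i$ be the family of configurations $S\ni(i,w_i)$ whose RSU $j$ satisfies
$$m_j<kw_i,\qquad|S|\le4m_j,\qquad x_j(i,w_i)\le k^{-1/4}.\tag{3}$$
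For such $S$ we have $w_i\le|S|<W_S\le5kw_i$. If $w_i=0$, let $\mathcal G_i$ be empty. Put $p_i=\sum_{S\in\mathcal G_i}y_S$, and call task $i$ *rich* if $p_i\ge\frac1{20}$.

**Lemma 6.** *If $u(\mathcal S_1)<0.7L$ and $\Gamma\le k^{-1/2}L$, then $\sum_{i\text{ rich}}w_i\ge L/25$.*

*Proof.* Consider the vertex in line 2. For each fractional task, choose a nonzero direction, supported on its positive variables, along which it can move both ways within its own task constraint. The capacity loads of these directions are linearly independent, since the point is a vertex.

A nonzero maximal minor of the load matrix therefore matches each fractional task to its own capacity constraint, on an RSU where it has a minor instance. Rounding thus loses at most $\sum_jdm_j/k\le L/20$. So the LP in line 2 has value below $0.75L$.

By Lemma 3,
$$\sum_iw_i\,x(i,w_i)\ge0.9\sum_iw_i\ge0.9L-O(\Gamma).$$
The left side is the total weight of the pairs $(i,S)$ with $(i,w_i)\in S$, where each pair has weight $w_iy_S$. We bound the weight that violates each condition in (3).

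- The first condition removes less than $0.75L$, since those pairs give a feasible solution of the LP in line 2.
- The second removes $O(\Gamma)$, by Lemma 5.
- The third removes at most $k^{1/4}\int\beta=O(k^{1/4}\Gamma)$, since $x_j(i,\theta)$ is nonincreasing in $\theta$.

Hence $\sum_iw_ip_i\ge L/10$ for large $k$. As $\sum_iw_i\le L/0.9$, the tasks that are not rich contribute at most $L/18$. ∎

### D. Approximation Ratio

The next lemma finds a few configurations that are positively correlated on a rich task. Put $R=(5k)^{1/(n-1)}$, and write $S_J=\bigcap_{b\in J}S_b$.

**Lemma 7.** *Let $i$ be rich, and draw $S_1,\dots,S_n$ independently from $\mathcal G_i$ with probabilities $y_S/p_i$. With probability at least $\frac12$, their RSUs are distinct and there is $I\subseteq[n]$ with $|I|\ge2$ such that, for every $a\in I$,*
$$\frac{\big\langle\phi_{S_a},\prod_{b\in I\setminus a}\psi_{S_b}\big\rangle}{\sqrt{|S_{I\setminus a}|\,W_{S_a}}}\ge\frac1{4\sqrt{5kR}} .$$

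*Proof.* Let $j_b=j(S_b)$ and $\gamma=20k^{-1/4}$. By (3), $j_b$ takes each value with probability at most $\gamma$. So $\mathbb Ex_{j_b}\le\gamma$ pointwise, and the RSUs are distinct with probability at least $1-n^2\gamma$.

For disjoint $J,J'\subseteq[n]$ with $J'\ne\emptyset$, let
$$F(J,J')=\int\prod_{b\in J}\mathbf 1_{S_b}\prod_{b\in J'}x_{j_b}.$$
Independence gives $\mathbb E[F(J,J')/|S_J|]\le\gamma^{|J'|}$ for $J\ne\emptyset$, and $\mathbb EF(\emptyset,J')\le\gamma^{|J'|-1}kw_i$. By Markov's inequality, with probability at least $\frac34$ all these quantities are at most $4\cdot3^n$ times the stated bounds. Assume this event.

Choose a nonempty $I$ maximizing $R^{|I|}|S_I|$. We have $R^n|S_{[n]}|\ge5kRw_i>R|S_b|$ for every $b$. Hence $|I|\ge2$, and
$$kw_i\le R^{|I|-1}|S_I|,\qquad|S_J|\le R^{|I\setminus J|}|S_I|\quad(\emptyset\ne J\subseteq I).$$
Since $n\ge6$, we have $\gamma R\to0$ as $k\to\infty$. It follows that $F(J,I\setminus J)\lesssim\gamma R|S_I|$ for every proper subset $J$ of $I$.

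Expand the numerator, writing each factor as $\mathbf 1_{S_b}$ minus a function between $0$ and $3x_{j_b}$. It is at least $(1/e-O(\gamma R))|S_I|\ge|S_I|/4$. The denominator is at most $\sqrt{R|S_I|\cdot5kw_i}$, and $|S_I|\ge w_i$. ∎

*Proof of Theorem 4.* We claim that
$$u(\mathcal S_1)\ge0.7L\qquad\text{or}\qquad\Gamma\ge k^{-1/2-2/n}L.\tag{4}$$
We may assume the hypotheses of Lemma 6, since otherwise (4) already holds.

Let $\tau$ range over the subsets of $H$ with $1\le|\tau|<n$. Put
$$T_\tau=\bigcap_{j\in\tau}T_j,\qquad\xi_\tau=\prod_{j\in\tau}\xi_j,\qquad N_\tau=\{i:T_j\in\mathcal G_i\text{ for all }j\in\tau\}.$$
For $j(S)\notin H$, define
$$a(S,\tau)=\sum_{i\in N_\tau:\,S\in\mathcal G_i}w_i,\qquad D(S,\tau)=\Big\langle\phi_S,\prod_{j\in\tau}\psi_{T_j}\Big\rangle,$$
$$s_S=\lambda\sum_\tau\frac{\operatorname{sgn}D(S,\tau)\;a(S,\tau)}{\sqrt{|T_\tau|\,W_S}}\,\xi_\tau,\qquad\lambda=k^{-1/n}.$$
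Terms with $a(S,\tau)=0$ are omitted, and $s_S=0$ for $j(S)\in H$. Note that $a(S,\tau)\le\sum_{i\in N_\tau}w_i\le|T_\tau|$.

Let $\nu_i$ count the $j\in H$ with $T_j\in\mathcal G_i$. Then $i\in N_\tau$ for at most $2^{\nu_i}$ sets $\tau$. Since $\nu_i$ is a sum of independent indicators with total mean at most $1$, we have $\mathbb E2^{n\nu_i}\lesssim1$.

**First-order term.** Fix $S$ and a set $\tau$ not containing $j(S)$. The event that $\tau\subseteq H$ and $j(S)\notin H$ has probability $2^{-|\tau|-1}$. Given this event and $(T_j)_{j\in\tau}$, the mean of $\xi_\tau P$ is $2^{-|\tau|}\prod_{j\in\tau}\psi_{T_j}$. Expanding $a(S,\tau)$ gives
$$\mathbb E\langle\delta_s,P\rangle=\lambda\sum_iw_i\sum_{S,\tau,(T_j)}2^{-2|\tau|-1}\,y_S\prod_{j\in\tau}y_{T_j}\,\frac{|D(S,\tau)|}{\sqrt{|T_\tau|\,W_S}} .$$
The inner sum runs over configurations in $\mathcal G_i$ on distinct RSUs, and all its terms are nonnegative.

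Let $i$ be rich. For each of the at most $n2^n$ pairs $(I,a)$, consider the absolute value of the ratio in Lemma 7, counted as zero when the RSUs are not distinct. Since $p_i\ge\frac1{20}$, its expectation is $O(1)$ times the inner sum. Lemma 7 therefore shows that the inner sum is $\gtrsim(kR)^{-1/2}$. By Lemma 6,
$$\mathbb E\langle\delta_s,P\rangle\gtrsim\lambda(kR)^{-1/2}L.\tag{5}$$

**Second-order term.** Let $F_i=\sum_{S\in\mathcal G_i}y_Sg_S/\sqrt{W_S}$. The coefficient of $\xi_\tau$ in $\delta_s$ has absolute value at most $\lambda|T_\tau|^{-1/2}\sum_{i\in N_\tau}w_iF_i$. By Cauchy–Schwarz, its square is at most $\lambda^2\sum_{i\in N_\tau}w_iF_i^2$. The $\xi_\tau$ are orthonormal, so
$$\mathbb E\int\delta_s^2\lesssim\lambda^2\sum_iw_i\int F_i^2 .$$

The values $W_S$ for $S\in\mathcal G_i$ fall into $O(\log k)$ dyadic classes. Cauchy–Schwarz over these classes gives
$$\int F_i^2\lesssim\log k\sum_{S,T\in\mathcal G_i:\,W_T\le2W_S}\frac{y_Sy_T}{W_S}\int g_Sg_T .$$
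Moreover, $\sum_{i:\,S,T\in\mathcal G_i}w_i\le|S\cap T|\le\int g_Sg_T$. By Lemma 5,
$$\mathbb E\int\delta_s^2\lesssim\lambda^2Z\log k\lesssim\lambda^2\,\Gamma\log k.\tag{6}$$

**Truncation.** Given $H$ and the $T_j$, the variable $s_S$ is a polynomial of degree less than $n$ in the signs. Its second moment is at most
$$\lambda^2\sum_\tau\frac{a(S,\tau)}{W_S}\le\lambda^2\sum_{i:\,S\in\mathcal G_i}\frac{w_i}{W_S}\,2^{\nu_i},$$
and the weights $w_i/W_S$ sum to at most $1$.

Any such polynomial $f$ satisfies $\|f\|_{2n}\le(2n-1)^{n/2}\|f\|_2$, by Bonami's inequality [13, Theorem 9.21]. With Jensen's inequality, this gives $\mathbb Es_S^{2n}\lesssim\lambda^{2n}=k^{-2}$. So the part $s''_S=s_S\mathbf 1[|s_S|>\frac12]$ satisfies $\mathbb E|s''_S|+\mathbb E(s''_S)^2\lesssim k^{-2}$.

Since $\sum_Sy_SW_S=2L$, the bound $|X_S|\le16W_S$ and (1) show that $\mathbb E|\langle\delta_{s''},P\rangle|$ and $\mathbb E\int\delta_{s''}^2$ are both $O(k^{-2}L)$.

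Apply Lemma 4 to $s-s''$, and use (5) and (6):
$$\big(1+O(\lambda^2\log k)\big)\,\Gamma+O(k^{-2}L)\gtrsim k^{-\frac12-\frac1n-\frac1{2n-2}}L .$$
As $\frac1n+\frac1{2n-2}<\frac2n$, claim (4) follows once $k\ge k_0(n)$.

Finally, choose an integer $n\ge\max\{6,2/\eta\}$, and set $k=\max\{20d,k_0(n)\}$ and $\epsilon=\frac14k^{-1/2-2/n}$. By (4), the expected ratio is at least
$$(1-\epsilon)\min\{0.7,\ 1-\tfrac1e+3\epsilon\}\ge1-\tfrac1e+\epsilon ,$$
and $\epsilon\ge c_\eta d^{-1/2-\eta}$ for a suitable $c_\eta>0$. ∎

## VI. Conclusion

Unless $\mathrm P=\mathrm{NP}$, the guarantee for DOAP cannot be raised beyond $2\sqrt2-2$, or beyond $\rho\approx0.768$ once RSUs cap the number of services. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the best advantage over $1-\frac1e$ with $d$ resources is $d^{-1/2+o(1)}$.

The exact thresholds for two and three resources remain open, as does the $d^{o(1)}$ factor. Our reductions need very large capacities and stepwise processing times. They do not settle the problem for the hardware sizes used in [1], or for smooth speedup curves.

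## References

[1] C. Gao and A. Easwaran, "Real-time service subscription and adaptive offloading control in vehicular edge computing," arXiv:2512.14002, 2025.

[2] C. Gao and A. Easwaran, "Local ratio based real-time job offloading and resource allocation in mobile edge computing," arXiv:2503.16794, 2025.

[3] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko, "Tight approximation algorithms for maximum general assignment problems," *SODA*, 2006.

[4] B. Patt-Shamir and D. Rawitz, "Vector bin packing with multiple-choice," *Discrete Appl. Math.*, 2012; arXiv:0910.5599, Theorem 1.

[5] U. Feige and J. Vondrák, "Approximation algorithms for allocation problems: Improving the factor of 1−1/e," *FOCS*, 2006.

[6] B. Barak *et al.*, "Beating the random assignment on constraint satisfaction problems of bounded degree," *APPROX/RANDOM*, 2015.

[7] D. Chakrabarty and G. Goel, "On the approximability of budgeted allocations and improved lower bounds for submodular welfare maximization and GAP," *SIAM J. Comput.*, 2010.

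[8] V. Viswanathan, "Improved hardness results for Nash social welfare, budgeted allocation and GAP via the Unique Games Conjecture," arXiv:2605.27098, 2026.

[9] U. Feige, "A threshold of ln n for approximating set cover," *J. ACM*, 1998.

[10] L. Trevisan, "Non-approximability results for optimization problems on bounded degree instances," *STOC*, 2001.

[11] A. A. Ageev and M. I. Sviridenko, "An 0.828-approximation algorithm for the uncapacitated facility location problem," *Discrete Appl. Math.*, 1999.

[12] R. Raz, "A parallel repetition theorem," *SIAM J. Comput.*, 1998.

[13] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge University Press, 2014.
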